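# The optimal exponent of the conditional error in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual variance of a linear regression is to be estimated from $n$ observations on $p$ covariates, with $p/n\to c\ge1$ and no sparsity. For normal covariates, Azriel (2019) proved that, outside a set of designs of vanishing probability, Dicker's estimator misses the variance by a given amount with conditional probability $O(n^{-1/2})$. Here the best possible statement of this kind is found on the exponential scale. We determine a function $H$ with the following property, uniformly over bounded parameters. A conditional error of at most $e^{-n\eta}$, outside a set of designs of probability $o(e^{-n\rho})$, is attained by some estimator if $\eta<H(\rho)$ and by none if $\eta>H(\rho)$. For $\rho=0$ the covariates need not be normal, and $H(0)$ strictly exceeds the worst-case unconditional exponent of every estimator. The exponent of Dicker's estimator is computed exactly. For small errors it is suboptimal, and an explicit modification without tuning constants is efficient.

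## 1 Introduction

According to the conditionality principle, inference should treat an ancillary statistic as fixed (Cox and Hinkley, 1974). In the regression model $Y=X\beta+\varepsilon$, the $n\times p$ design $X$ is ancillary for $\beta$ and for the residual variance $\sigma^2$. An estimator should then be judged by its conditional error
$$R={\rm pr}\bigl(|\hat\sigma^2-\sigma^2|\ge\xi\mid X\bigr).$$
Since $R$ is a function of $X$, a guarantee involves two numbers: a bound on $R$, and the probability of the designs for which that bound fails.

Following the examples of Brown (1990) and Robins and Ritov (1997), Azriel (2019) showed that the law of $X$ matters in this problem. When $p\ge n$ and $\beta$ is unrestricted, no estimator is consistent for a fixed design. His main theorem, however, treats a standard normal design with $p/n\to c\in[1,\infty)$ and bounded $\sigma^2$ and $\|\beta\|$. It states that the estimator of Dicker (2014) satisfies $R=O(\xi^{-2}n^{-1/2})$ on sets $A_n$ with ${\rm pr}(X\in A_n)\to1$.

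Several related bounds are known. Verzelen and Gassiat (2018) find the minimax rate for the proportion of explained variance, and show that an estimator of Dicker's type has error $O\{(pt)^{1/2}/n\}$ with unconditional probability $1-O(e^{-t})$, for $t\le n^{1/3}$. Kong and Valiant (2018) obtain polynomial tail bounds for non-normal covariates. Dicker and Erdogdu (2016, 2017) study the maximum likelihood estimator of a random-effects model, prove tail bounds that are exponential in $n$ with unspecified constants, and pass to fixed $\beta$ by a coupling. Exponential decay of $R$ is therefore not new in itself. To our knowledge, the exact rate has not been found for any of these estimators, and neither has the best rate over all estimators.

The present work gives three results.

1. Theorem 1 determines the optimal trade-off between the exponent of $R$ and the exponent of ${\rm pr}(X\notin A_n)$. By Corollary 1, the best exponent of $R$ cannot be reached by applying Markov's inequality to an unconditional bound.
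2. Theorem 2 gives the exact asymptotics of $\log R$ for Dicker's estimator, simultaneously for all $\xi$ of larger order than $n^{-1/2}$. It contains Azriel's theorem and does not require normal covariates.
3. Theorem 3 gives an explicit estimator with the best possible exponent as $\xi\to0$, at every signal-to-noise ratio.

The criteria of optimality go back to Chernoff (1952) and Bahadur (1960); see Puhalskii and Spokoiny (1998) for a general theory. The difference between typical and average exponents is familiar for random codes (Barg and Forney, 2002), where Tamir et al. (2020) study a trade-off analogous to ours. It also arises for random quadratic optimization (Dembo and Zeitouni, 2015). Our proofs use three further known ideas: separating convex hypotheses by an affine statistic (Goldenshluger et al., 2015), turning an optimal test into an estimator (Huber, 1968), and exponential tilting of Gaussian quadratic forms (Bercu et al., 1997).

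## 2 Preliminaries

Throughout, $p/n\to c\in[1,\infty)$ and
$$Y\mid X\sim N(X\beta,\sigma^2I).\tag{1}$$
The entries of $X$ are independent draws from a fixed distribution with mean zero, variance one and finite fourth moment. The design is called *normal* if this distribution is $N(0,1)$. We write ${\rm pr}_X$ and ${\rm E}_X$ for probability and expectation given $X$, and $R(X,\beta,\sigma^2)={\rm pr}_X(|\hat\sigma^2-\sigma^2|\ge\xi)$.

Let $K=XX^T/n$, with eigenvalues $\lambda_1,\dots,\lambda_n$, and let $W=X^TX/n$. Put $\lambda_\pm=(\sqrt c\pm1)^2$ and
$$dF(\lambda)=\frac{\{(\lambda_+-\lambda)(\lambda-\lambda_-)\}^{1/2}}{2\pi\lambda}\,d\lambda\quad(\lambda_-<\lambda<\lambda_+),\qquad G=\frac1cF+\Bigl(1-\frac1c\Bigr)\delta_0 .$$
We use two published facts, in which convergence holds in probability.

- **(F1)** The empirical distribution of the $\lambda_i$ converges weakly to $F$, while $\min\lambda_i\to\lambda_-$ and $\max\lambda_i\to\lambda_+$ (Bai and Silverstein, 2010, Chapters 3 and 5).
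- **(F2)** For any sequence of nonrandom unit vectors $e\in\mathbb R^p$, the distribution $C\mapsto e^T1_C(W)e$ converges weakly to $G$ (Bai et al., 2007, Theorem 1).

Since ${\rm tr}f(W)={\rm tr}f(K)+(p-n)f(0)$, fact (F1) gives
$$n^{-1}{\rm tr}f(K)\to\int f\,dF,\qquad (cn)^{-1}{\rm tr}f(W)\to\int f\,dG\tag{2}$$
in probability, for every locally bounded Borel function $f$ that is continuous $F$-almost everywhere.

Our estimators are built from the quadratic forms $Q_f=Y^Tf(K)Y/n$. If $m_1,\dots,m_n$ are the coordinates of $X\beta$ in an eigenbasis of $K$, then
$$\log{\rm E}_X e^{nQ_f/2}=\sum_{i=1}^n\Lambda\{f(\lambda_i);m_i^2,\sigma^2\},\qquad
\Lambda(t;s,\sigma^2)=-\frac12\log(1-\sigma^2t)+\frac{st}{2(1-\sigma^2t)},\tag{3}$$
where $\Lambda=\infty$ for $\sigma^2t\ge1$. For $v>0$ and $s\ge0$ the conjugate function is
$$\Lambda^*(v;s,\sigma^2)=\sup_t\Bigl\{\frac{tv}2-\Lambda(t;s,\sigma^2)\Bigr\}=\frac12\Bigl\{u-1-\log u+\frac{s(u-1)^2}{\sigma^2}\Bigr\}.\tag{4}$$
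Here the supremum is attained at $1-\sigma^2t=1/u$, and $u>0$ solves
$$\sigma^2u+su^2=v.\tag{5}$$
For $v\le0$ the supremum is infinite. The function $\Lambda^*$ is jointly convex in $(v,s)$, is strictly convex in $v$, and vanishes only at $v=\sigma^2+s$. Moreover,
$$\frac{\partial\Lambda^*}{\partial s}=\frac{1-u}{2\sigma^2}\le\frac1{2\sigma^2}.\tag{6}$$

## 3 A Bayesian bound on the conditional error

Azriel's impossibility result uses two priors under which $Y$ has the same distribution. If $\beta$ is bounded and independent of $X$, such a match cannot be made, since a consistent estimator exists. The match can still be forced by tilting the distribution of the noise and the distribution of $\beta$ given $X$. The cost of the first tilt turns out to be the exponent of $R$, and the cost of the second is the exponent of ${\rm pr}(X\notin A_n)$.

A *profile* is a Borel function $b:[0,\infty)\to(0,\infty)$, continuous $F$-almost everywhere, such that $b$ and $1/b$ are locally bounded. For profiles $b$ and $v$, define a law $\pi_b$ for $(X,\beta)$ and a law $P_v$ for $(X,Y)$. Under both, $X$ has its true distribution, and
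$$\pi_b:\ \beta\mid X\sim N\{0,b(W)/(cn)\},\qquad P_v:\ Y\mid X\sim N\{0,v(K)\}.$$
Put
$$I(v,b,\sigma^2)=\int\Lambda^*\{v(\lambda);\lambda b(\lambda)/c,\sigma^2\}\,dF(\lambda),$$
$$M(b)=\int b\,dG,\qquad D(b)=\frac c2\Bigl\{\log M(b)-\int\log b\,dG\Bigr\}.$$

**Lemma 1.** *Fix $\sigma^2>0$, profiles $b$ and $v$, and $\eta>I(v,b,\sigma^2)$. For any events $B_n$ determined by $(X,Y)$,*
$$\pi_b\bigl\{{\rm pr}_X(B_n)>e^{-n\eta}\bigr\}\ge P_v(B_n)-o(1),$$
*where ${\rm pr}_X$ is computed under (1) at $(\beta,\sigma^2)$.*

Now fix $S,T>0$ and $0<\xi<S/2$, and let
$$\Theta=\{(\beta,\sigma^2):\|\beta\|^2\le T,\ 0<\sigma^2\le S\},\qquad\sigma_0^2=S-2\xi,\qquad\sigma_1^2=S.$$
For $0\le\rho\le\infty$ define
$$H(\rho)=\inf\Bigl\{\max_{j=0,1}I(v,b_j,\sigma_j^2):\ M(b_j)\le T,\ D(b_j)\le\rho\ \ (j=0,1)\Bigr\},\tag{7}$$
the infimum being over profiles $v,b_0,b_1$. This is a convex program, because $D(b)\le\rho$ is equivalent to
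$$\exp\int\log b\,dG\ge e^{-2\rho/c}M(b),\tag{8}$$
and the left-hand side is concave in $b$.

## 4 The optimal exponent in the conditional setting

For an estimator $\hat\sigma^2$, define
$$\Delta_n(\eta)=\sup_\Theta{\rm pr}\bigl\{R(X,\beta,\sigma^2)>e^{-n\eta}\bigr\},\qquad
\bar\Delta_n(\eta)={\rm pr}\Bigl\{\sup_\Theta R(X,\beta,\sigma^2)>e^{-n\eta}\Bigr\}.$$
The first is the probability of the exceptional designs when $A_n$ may depend on the parameters, as it does in Azriel's theorem. The second applies when one set $A_n$ must serve all of $\Theta$.

**Theorem 1.** *Consider model (1) and let $0\le\rho<\infty$.*

*(a) Let $\eta<H(\rho)$, and if $\rho>0$ assume that the design is normal. Then there is an estimator with $e^{n\rho}\Delta_n(\eta)\to0$. It has the form $\min(Q_f+\gamma_1,\gamma_2)$, where the step function $f$ and the constants $\gamma_1,\gamma_2$ depend only on $c,S,T,\xi,\rho,\eta$.*

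*(b) If $\eta>H(\rho)$, then every sequence of estimators has $\liminf e^{n\rho}\Delta_n(\eta)\ge1/2$.*

*(c) If $\eta<H(\infty)$, then an estimator of the same form has $\bar\Delta_n(\eta)\to0$. If $\eta>H(\infty)$, then every sequence of estimators has $\liminf\bar\Delta_n(\eta)\ge1/2$.*

The case $\rho=0$ is the setting of Azriel's theorem. There the bound $O(n^{-1/2})$ is replaced by $e^{-n\eta}$ for any $\eta<H(0)$, and no larger constant than $H(0)$ is possible. The next result describes the two ends of the curve.

**Corollary 1.** *(a) The constant $H(0)$ is positive and equals*
$$\min_{\tau_0^2,\tau_1^2\in[0,T]}\ \max_{\alpha\in[0,1]}\int\min_{v>0}\bigl\{\alpha\Lambda^*(v;\tau_0^2\lambda/c,\sigma_0^2)+(1-\alpha)\Lambda^*(v;\tau_1^2\lambda/c,\sigma_1^2)\bigr\}\,dF(\lambda).$$

*(b) For some $\kappa>0$ and all small $\rho$, $H(\rho)\le H(0)-\kappa\sqrt\rho$. Consequently there is $\eta_0<H(0)$ such that every sequence of estimators satisfies, for large $n$,*
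$$\sup_\Theta{\rm pr}(|\hat\sigma^2-\sigma^2|\ge\xi)\ge e^{-n\eta_0}.$$

*(c) If $2\xi>(c-1)T$, then $H(\infty)>0$. If $2\xi<(c-1)T$, then $H(\rho)=0$ for some finite $\rho$.*

## 5 Dicker's estimate and an efficient modification

Dicker's estimate is
$$\hat\sigma^2_D=\frac{p+n+1}{n(n+1)}\|Y\|^2-\frac{\|X^TY\|^2}{n(n+1)}=Q_{f_n},\qquad f_n(\lambda)=\frac{p+n+1-n\lambda}{n+1}.$$
For $\sigma^2,\tau^2>0$, put $r=\tau^2/\sigma^2$ and
$$I_D(x)=\frac12\sup_{|w|<c^{-1/2}}\Bigl\{\frac{xw}{\sigma^2(1+cw^2)}-\log(1+cw^2)-(c-1)\log(1-w)-cw-crw^2\Bigr\}.$$
Let $H_D(\xi)=\min\{I_D(\sigma^2+\xi),I_D(\sigma^2-\xi)\}$.

**Theorem 2.** *Consider model (1) with $\sigma^2$ and $\|\beta\|$ bounded, and let $\xi_n\to0$ with $\sqrt n\,\xi_n\to\infty$. There are sets $A_n$ with ${\rm pr}(X\in A_n)\to1$ and a constant $\kappa>0$ such that, for $X\in A_n$ and all $\xi\ge\xi_n$,*
$${\rm pr}_X(|\hat\sigma_D^2-\sigma^2|\ge\xi)\le2\exp\{-\kappa n\min(\xi,\xi^2)\}.\tag{9}$$
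*If $\sigma^2>0$ is fixed and $\|\beta\|^2\to\tau^2>0$, then, uniformly in $X\in A_n$ and $\xi\ge\xi_n$,*
$$\log{\rm pr}_X(|\hat\sigma_D^2-\sigma^2|\ge\xi)=-\{1+o(1)\}\,nH_D(\xi).\tag{10}$$

Azriel's bound follows from (9) with $\xi_n=n^{-1/4}$, since that bound is trivial for smaller $\xi$. As $\xi\to0$,
$$H_D(\xi)\sim\frac{\xi^2}{2V_D},\qquad V_D=2\sigma^4(1+c+2cr).$$

This constant can be improved by reweighting the eigenvalues. Choosing the weights of a quadratic estimator to minimize a variance is the idea of Rao (1971), used in the present model by Janson et al. (2017). The variance to be minimized here is the one given both $X$ and $\beta$. For $r\ge0$, let $z=z(r)$ be the positive root of
$$z^2-\{c+2r(c-1)\}z-2rc=0,\tag{11}$$
and put
$$a_r(\lambda)=\frac{1+z-z\lambda/c}{1+2r\lambda/c},\qquad V_*=2\sigma^4(1+z).$$
At $r=0$ this is Dicker's limiting weight $1+c-\lambda$. Define
$$\hat\sigma_*^2=Q_{a_{\hat r}},\qquad\hat r=\max\bigl\{0,\|Y\|^2/(n\hat\sigma_D^2)-1\bigr\},$$
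with $\hat r=0$ if $\hat\sigma_D^2\le0$. Call an estimator *consistent* if it converges to $\sigma^2$ in unconditional probability whenever $\sigma^2>0$ is fixed and $\|\beta\|^2$ has a finite positive limit.

**Theorem 3.** *Consider model (1), and fix $\sigma^2,\tau^2>0$ and $\epsilon\in(0,1)$. The following hold for all sufficiently small $\xi>0$.*

*(a) If $\|\beta\|^2\to\tau^2$, then with probability tending to one,*
$${\rm pr}_X(|\hat\sigma_*^2-\sigma^2|\ge\xi)\le\exp\{-(1-\epsilon)n\xi^2/(2V_*)\}.$$

*(b) For every consistent $\hat\sigma^2$ there is a sequence $\beta$ with $\|\beta\|^2\to\tau^2$ such that, with probability tending to one,*
$${\rm pr}_X(|\hat\sigma^2-\sigma^2|\ge\xi)\ge\exp\{-(1+\epsilon)n\xi^2/(2V_*)\}.$$

The left-hand side of (11) equals $-2rc^2$ at $z=c$ and $4r^2c$ at $z=c+2cr$. Hence $c<z<c+2cr$, and $V_*<V_D$, for every $r>0$. The gain is unbounded: for $c=1$,
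$$V_D=4\sigma^4(1+r),\qquad V_*=\sigma^4\{3+(1+8r)^{1/2}\}.$$
At $r=10$ these are $44\sigma^4$ and $12\sigma^4$.

## 6 Discussion

The curve $H$ measures what the marginal distribution of the ancillary statistic is worth. If the guarantee must hold at the observed $X$ for all of $\Theta$ at once, the best exponent is $H(\infty)$. It is positive for every $\xi$ when $c=1$, but zero for small $\xi$ when $c>1$. Using the fact that $X$ was drawn independently of $\beta$ raises the exponent to $H(0)>0$.

Conditioning also has a value. By Corollary 1(b), the optimal conditional error at typical designs is exponentially smaller than the optimal unconditional error, which must account for rare designs that are badly aligned with $\beta$.

The results have some limits. They concern exponents only, and they assume normal residuals. Attainability for $0<\rho<\infty$ is proved for normal designs. The estimator of Theorem 1 uses $S$, $T$ and $\xi$. The estimator of Theorem 3 uses none of them, but is shown to be optimal only as $\xi\to0$.

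## 7 Proofs

### Proof of Lemma 1

Let $s(\lambda)=\lambda b(\lambda)/c$, and let $u(\lambda)$ solve (5) with $v(\lambda)$ and $s(\lambda)$. Define a law $\tilde P$ by
$$(X,\beta)\sim\pi_b,\qquad Y\mid X,\beta\sim N\{u(K)X\beta,\sigma^2u(K)\}.$$
Given $X$, we have $X\beta\sim N\{0,s(K)\}$. By (5), the marginal law of $(X,Y)$ under $\tilde P$ is therefore exactly $P_v$.

Let $\ell$ be the log-likelihood ratio of $\tilde P(\cdot\mid X,\beta)$ to model (1), and write $u_i=u(\lambda_i)$, $s_i=s(\lambda_i)$. Under $\tilde P$ and given $X$, it is distributed as
$$\sum_{i=1}^n\Bigl[-\frac12\log u_i-\frac{g_i'^2}2+\frac{\{(u_i-1)s_i^{1/2}g_i+\sigma u_i^{1/2}g_i'\}^2}{2\sigma^2}\Bigr],$$
where the $g_i$ and $g_i'$ are independent standard normal variables. By (4), the $i$th term has mean $\Lambda^*\{v(\lambda_i);s_i,\sigma^2\}$. The variances are uniformly bounded when $\max\lambda_i\le\lambda_++1$. Chebyshev's inequality and (2) give $\ell/n\to I(v,b,\sigma^2)$ in $\tilde P$-probability.

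Take $I(v,b,\sigma^2)<\eta'<\eta$. Then
$$\tilde P(B_n\mid X,\beta)\le e^{n\eta'}{\rm pr}_X(B_n)+\tilde P(\ell>n\eta'\mid X,\beta).$$
Use this bound where ${\rm pr}_X(B_n)\le e^{-n\eta}$, and the bound $1$ elsewhere. Integration gives
$$P_v(B_n)\le\pi_b\{{\rm pr}_X(B_n)>e^{-n\eta}\}+e^{-n(\eta-\eta')}+o(1).\qquad\square$$

### Proof of Theorem 1: the lower bounds

Let $0\le\rho\le\infty$ and $\eta>H(\rho)$. Choose $v,b_0,b_1$ feasible in (7) with $I(v,b_j,\sigma_j^2)<\eta$. Replace $b_j$ by $(1-\epsilon)b_j+\epsilon T/2$. By convexity these inequalities persist for small $\epsilon>0$, and now $M(b_j)<T$. If $0<\rho<\infty$, concavity in (8) also gives $D(b_j)<\rho$. If $\rho=0$, then $b_j$ is constant $G$-almost everywhere, and we take it to be constant.

Every real number is at distance at least $\xi$ from $\sigma_0^2$ or from $\sigma_1^2$. Hence for each $n$ there is $j=j_n$ with $P_v(|\hat\sigma^2-\sigma_j^2|\ge\xi)\ge1/2$. Under $\pi_{b_j}$, $\|\beta\|^2-M(b_j)\to0$ in probability, by (2) and Chebyshev's inequality. Lemma 1 gives
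$$\pi_{b_j}(U_n)\ge\tfrac12-o(1),\qquad U_n=\{(X,\beta):\|\beta\|^2\le T,\ R(X,\beta,\sigma_j^2)>e^{-n\eta}\}.$$
For $\rho=\infty$, this proves the second statement of (c). For $\rho=0$, $X$ and $\beta$ are independent under $\pi_{b_j}$, and Fubini's theorem gives $\Delta_n(\eta)\ge\pi_{b_j}(U_n)$.

Let $0<\rho<\infty$. Write $b=b_j$, and let $\pi'$ be the law corresponding to the constant profile $M(b)$. If $\lambda_1',\dots,\lambda_p'$ are the eigenvalues of $W$, then under $\pi_b$,
$$\log\frac{d\pi_b}{d\pi'}=\frac12\sum_{i=1}^p\Bigl[\Bigl\{\frac{b(\lambda_i')}{M(b)}-1\Bigr\}g_i^2-\log\frac{b(\lambda'_i)}{M(b)}\Bigr]=nD(b)+o_p(n),$$
with independent standard normal $g_i$. Since $D(b)<\rho$, it follows that $\pi'(U_n)\ge e^{-n\rho}\{1/2-o(1)\}$. Under $\pi'$, $X$ and $\beta$ are independent, so $\Delta_n(\eta)\ge\pi'(U_n)$. This proves (b). $\square$

### Proof of Theorem 1: the upper bounds

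Let $0\le\rho\le\infty$ and $0<\eta<H(\rho)$; the case $\eta\le0$ is trivial. Choose $\epsilon\in(0,1)$, and then $\delta>0$, so that
$$(1-\epsilon)\Bigl\{H(\rho)-\frac{\delta T}{2\sigma_0^2}\Bigr\}-\frac{\delta T}{2\epsilon\sigma_0^2}>\eta.\tag{12}$$

**Step 1: a finite convex program.** Partition $(\lambda_-,\lambda_+]$ into intervals $C_1,\dots,C_N$ of positive length at most $\delta$, with left endpoints $l_k$. Let $C_0$ be the rest of $[0,\infty)$. Put $F_k=F(C_k)$ and $G_k=G(C_k)$, so that $G_k=F_k/c$ for $k\ge1$ and $G_0=1-1/c$.

Let $\mathcal B_\rho$ be the set of nonnegative vectors $b$, indexed by those $k$ with $G_k>0$, for which
$$\sum G_kb_k\le T,\qquad\prod b_k^{G_k}\ge e^{-2\rho/c}\sum G_kb_k .$$
This set is compact and convex, it contains $0$, and its strictly positive vectors are dense in it. For $v\in(0,\infty)^N$ define
$$J_j(v)=\min_{b\in\mathcal B_\rho}\sum_{k=1}^NF_k\Lambda^*(v_k;l_kb_k/c,\sigma_j^2)\qquad(j=0,1).$$
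Each $J_j$ is finite and convex, with minimum zero. By (4) and (5), it tends to infinity when a coordinate of $v$ tends to $0$ or $\infty$. Thus $\max(J_0,J_1)$ attains its minimum $H_\delta$ at some $v^*$.

Positive vectors $v$ and $b\in\mathcal B_\rho$ define step profiles that are feasible in (7), any unspecified value on $C_0$ being set to $1$. By (6), replacing $l_k$ by $\lambda\in C_k$ raises the objective by at most $\delta T/(2\sigma_0^2)$. Therefore
$$H_\delta\ge H(\rho)-\delta T/(2\sigma_0^2)>0.\tag{13}$$

**Step 2: the weights.** Use the pairing $\langle t,v\rangle=\sum_{k\ge1}F_kt_kv_k/2$. At $v^*$, zero is a convex combination of subgradients of those $J_j$ that attain the maximum. Neither function can carry all the weight, since its own minimum is $0<H_\delta$. Hence $J_0(v^*)=J_1(v^*)=H_\delta$, and there are subgradients $h_jt\in\partial J_j(v^*)$ with a common $t\in\mathbb R^N$, $h_0=1$ and $h_1<0$.

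For every $b\in\mathcal B_\rho$ and every $v$, the subgradient inequality gives
$$\langle h_jt,v\rangle-\sum F_k\Lambda^*(v_k;l_kb_k/c,\sigma_j^2)\le\langle h_jt,v^*\rangle-H_\delta .$$
Take the supremum over $v$. Since $\Lambda$ is closed and convex in its first argument,
$$\sum F_k\Lambda(h_jt_k;l_kb_k/c,\sigma_j^2)-\langle h_jt,v^*\rangle\le-H_\delta.\tag{14}$$
In particular $\sigma_j^2h_jt_k<1$.

Put $a_k=(1-\epsilon)t_k$, $\gamma=\sum F_ka_kv_k^*$ and $\bar a=\sum F_ka_k$. Define
$$\Psi_j(\sigma^2,s)=\sum_{k=1}^NF_k\Lambda(h_ja_k;s_k,\sigma^2)-\frac{h_j}2\{\gamma+\bar a(\sigma^2-\sigma_j^2)\},$$
$$\mathcal S_\rho=\{s\in\mathbb R^N:\text{ for some }b\in\mathcal B_\rho,\ \ l_kb_k\le cs_k\le(l_k+\delta)b_k\ \text{ for all }k\ge1\}.$$
The left-hand side of (14) is convex in $t$ and vanishes at $t=0$. With $a$ in place of $t$, it is therefore at most $-(1-\epsilon)H_\delta$. Also $\sigma_j^2h_ja_k\le1-\epsilon$, so the coefficient of $s_k$ in $\Lambda(h_ja_k;s_k,\sigma_j^2)$ is at most $1/(2\epsilon\sigma_0^2)$. By (12) and (13),
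$$\Psi_j(\sigma_j^2,s)\le-(1-\epsilon)H_\delta+\frac{\delta T}{2\epsilon\sigma_0^2}<-\eta\qquad(s\in\mathcal S_\rho).$$
Taking $s=0$ and using $\Lambda(t;0,\sigma^2)\ge\sigma^2t/2$ gives $\sigma_0^2\bar a<\gamma<\sigma_1^2\bar a$. Hence $\bar a>0$.

The function $\Psi_j$ is nondecreasing in $\sigma^2$, because
$$\frac{\partial}{\partial\sigma^2}\Bigl\{\Lambda(t;s,\sigma^2)-\frac{\sigma^2t}2\Bigr\}=\frac{\sigma^2t^2}{2(1-\sigma^2t)}+\frac{st^2}{2(1-\sigma^2t)^2}\ge0.$$
For finite $\rho$, the compact sets $\mathcal S_{\rho'}$ decrease to $\mathcal S_\rho$ as $\rho'\downarrow\rho$. By continuity, there are $\zeta_0>0$ and $\rho'>\rho$, with $\rho'=\infty$ instead if $\rho=\infty$, such that
$$\Psi_j(\sigma^2,s)\le-\eta-\zeta_0\qquad(0<\sigma^2\le\sigma_j^2+\zeta_0,\ s\in\mathcal S_{\rho'},\ j=0,1).\tag{15}$$

**Step 3: the estimator.** Let $a(\lambda)=a_k$ on $C_k$ for $k\ge1$, and $a=0$ on $C_0$. Define
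$$\hat\sigma^2=S-\xi+\min\{(Q_a-\gamma)/\bar a,\ \zeta_0\}.$$
For $(\beta,\sigma^2)\in\Theta$, an error can occur in two ways.

- If $\hat\sigma^2\ge\sigma^2+\xi$, then $\sigma^2\le\sigma_0^2+\zeta_0$ and $Q_a\ge\gamma+\bar a(\sigma^2-\sigma_0^2)$.
- If $\hat\sigma^2\le\sigma^2-\xi$, then $Q_a\le\gamma+\bar a(\sigma^2-\sigma_1^2)$, and $\sigma^2\le\sigma_1^2$ by the definition of $\Theta$.

Let $n_k$ be the number of eigenvalues of $W$ in $C_k$. For $G_k>0$, put $\hat b_k=\|1_{C_k}(W)\beta\|^2/G_k$. For a small $\zeta>0$, define
$$A_n=\Bigl\{X:\max_{1\le k\le N}|n_k/n-F_k|\le\zeta,\ \ \hat b\in\mathcal B_{\rho'}\Bigr\}.$$
For $k\ge1$, the numbers
$$\hat s_k=\frac1{nF_k}\sum_{i:\lambda_i\in C_k}m_i^2=\frac{\beta^TW1_{C_k}(W)\beta}{F_k}$$
satisfy $l_k\hat b_k\le c\hat s_k\le(l_k+\delta)\hat b_k$. Thus $\hat s\in\mathcal S_{\rho'}$ on $A_n$.

Apply Markov's inequality to $\exp(nh_jQ_a/2)$, with $j=0$ for the first error and $j=1$ for the second, and use (3). On $A_n$, each error that can occur has conditional probability at most $\exp[n\{\Psi_j(\sigma^2,\hat s)+C\zeta\}]$. The constant $C$ comes from replacing $n_k/n$ by $F_k$ in the logarithmic terms, and depends neither on $\zeta$ nor on the parameters. If $C\zeta\le\zeta_0/2$, then (15) gives
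$$R(X,\beta,\sigma^2)\le2e^{-n(\eta+\zeta_0/2)}\le e^{-n\eta}\qquad(X\in A_n)$$
for large $n$, uniformly over $\Theta$.

**Step 4: the probability of $A_n$.** The inequality $\sum G_k\hat b_k\le T$ always holds. If $\rho=\infty$, the condition on $\hat b$ is therefore automatic. Then $A_n$ does not depend on the parameters, and (F1) completes the proof of (c).

Let $\rho<\infty$. The condition on $\hat b$ holds if $\beta=0$. Otherwise it reads $D(\hat b)\le\rho'$, and $D(\hat b)$ is unchanged when $\beta$ is rescaled. By (F2), $D(\hat b)\to0$ in probability along every sequence $\beta\ne0$, and hence uniformly in $\beta$. With (F1), this proves (a) for $\rho=0$.

Now let $0<\rho<\infty$, with a normal design. For a bounded Lipschitz function $\psi$, the map $X\mapsto n^{-1}{\rm tr}\,\psi(K^{1/2})$ has Lipschitz constant $O(1/n)$ in the Frobenius norm, by the Hoffman–Wielandt inequality for singular values. Gaussian concentration, as in Guionnet and Zeitouni (2000), bounds the probability of any fixed deviation from its mean by $2e^{-\kappa n^2}$. Approximating indicators from above and below shows that the first condition in $A_n$ fails with probability $O(e^{-\kappa n^2})$ for some $\kappa>0$.

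Condition on a spectrum satisfying that first condition. By orthogonal invariance, $\hat b$ is distributed as a random multiple of the vector $(r_ky_k)$, where
$$r_k=n_k/(cnG_k),\qquad y_k\sim\chi^2_{n_k}/n_k\ \text{ independently}.$$
Here $r_k=1+O(\zeta)+o(1)$. Let $\phi(y)=y-1-\log y$ and $Z_k=n_k\phi(y_k)/2$. We have $\phi(ry)=\phi(y)+(r-1)y-\log r$ and $y\le2\phi(y)+2$. Together with $\log x\le x-1$, these give, for large $n$,
$$nD(\hat b)\le\sum_k\frac{n_k}{2r_k}\phi(r_ky_k)\le(1+\zeta')\sum_kZ_k+\zeta'n,$$
where $\zeta'\to0$ as $\zeta\to0$.

Chernoff's bound for the two tails of a chi-squared variable gives ${\rm pr}(Z_k>x)\le2e^{-x}$. Hence ${\rm E}e^{\theta Z_k}\le2/(1-\theta)$ for $0<\theta<1$. The conditional probability that $D(\hat b)>\rho'$ is therefore at most
$$\Bigl(\frac2{1-\theta}\Bigr)^{N+1}\exp\Bigl\{-n\,\frac{\theta(\rho'-\zeta')}{1+\zeta'}\Bigr\}.$$
For $\theta$ close to $1$ and $\zeta$ small, this is $o(e^{-n\rho})$, uniformly over $\Theta$. $\square$

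### Proof of Corollary 1

(a) For $\rho=0$ the profiles $b_j$ may be taken to be constants $\tau_j^2$. Write $I_j(v)=I(v,\tau_j^2,\sigma_j^2)$, allowing $\tau_j^2=0$. The pointwise minimizer $v_\alpha(\lambda)$ in the stated formula is unique and lies between the two numbers $\sigma_j^2+\tau_j^2\lambda/c$. It is therefore continuous in $(\alpha,\lambda,\tau_0^2,\tau_1^2)$, and is a profile.

Since $I_0(v_1)=0$ and $I_1(v_0)=0$, some $\alpha$ has $I_0(v_\alpha)=I_1(v_\alpha)$. For every $v$ and $\alpha'$,
$$\max_jI_j(v)\ge\alpha'I_0(v_{\alpha'})+(1-\alpha')I_1(v_{\alpha'}),$$
with equality at $v=v_\alpha$, $\alpha'=\alpha$. This proves the formula, the minimum over $[0,T]^2$ being attained by continuity. At $\alpha'=1/2$ the integrand vanishes only where $\sigma_0^2+\tau_0^2\lambda/c=\sigma_1^2+\tau_1^2\lambda/c$. This holds for at most one $\lambda$, so $H(0)>0$.

(b) Take optimal $\tau_0^2,\tau_1^2$ and $v$ from (a), so that $I_0(v)=I_1(v)=H(0)$. Suppose that $\tau_0^2=\tau_1^2=0$. Then $v$ is a constant in $(\sigma_0^2,\sigma_1^2)$. By (6), a small increase of $\tau_0^2$ lowers $I_0$, after which a small enough increase of $v$ leaves both $I_j$ below $H(0)$. This contradiction shows that $\tau_j^2>0$ for some $j$.

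For this $j$, let $u(\lambda)$ solve (5) with $v(\lambda)$, $\tau_j^2\lambda/c$ and $\sigma_j^2$. Put $f(\lambda)=\lambda\{u(\lambda)-1\}$ on $[0,\lambda_+]$, and $f=0$ elsewhere. The support of $G$ contains $0$, the function $f$ is continuous on that support, and $f(0)=0$. If $f$ were constant $G$-almost everywhere it would vanish, giving $I_j(v)=0$. Hence ${\rm var}_G(f)>0$.

For small $\epsilon$, the profile $b_j=\tau_j^2\{1+\epsilon(f-\int f\,dG)\}$ has $M(b_j)=\tau_j^2$ and $D(b_j)\le C\epsilon^2$. By (6),
$$I(v,b_j,\sigma_j^2)=H(0)-\epsilon\,\frac{\tau_j^2{\rm var}_G(f)}{2\sigma_j^2}+o(\epsilon).$$
Replace $v$ by $(1-\theta\epsilon)v+\theta\epsilon(\sigma_{1-j}^2+\tau_{1-j}^2\lambda/c)$. By convexity, $I_{1-j}$ becomes at most $(1-\theta\epsilon)H(0)$, while the last display increases by at most $C'\theta\epsilon$. For a small fixed $\theta>0$, we obtain $H(C\epsilon^2)\le H(0)-\kappa'\epsilon$ with $\kappa'>0$. If $\tau_{1-j}^2=0$, it is approximated here by positive constants.

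Finally, choose $\rho$ and $\eta>H(\rho)$ with $\rho+\eta<H(0)$. By Theorem 1(b), the worst-case unconditional error is at least $e^{-n\eta}\Delta_n(\eta)\ge e^{-n(\rho+\eta)}/3$ for large $n$.

(c) We have $\int\lambda^{-1}dF=1/(c-1)$, which is infinite for $c=1$; for $c>1$ this is (16) below with $w=1/c$.

If $2\xi>(c-1)T$, take $f(\lambda)=1/(\lambda+\delta)$ with $\delta>0$ so small that $2\xi\int f\,dF>T$. In (4) use $t=hf$ for $j=0$ and $t=-hf$ for $j=1$, with $h>0$ small. Since $\int f\lambda b_0\,dF/c\le T$,
$$\sum_jI(v,b_j,\sigma_j^2)\ge-\int\{\Lambda(hf;\lambda b_0/c,\sigma_0^2)+\Lambda(-hf;0,\sigma_1^2)\}\,dF\ge\frac h2\Bigl(2\xi\int f\,dF-T\Bigr)-O(h^2),$$
uniformly over feasible profiles. Hence $H(\infty)>0$.

If $2\xi<(c-1)T$, take
$$b_1=T-\frac{2\xi}{c-1},\qquad b_0(\lambda)=b_1+\frac{2\xi c}\lambda1(\lambda\ge\lambda_-),\qquad v(\lambda)=S+\frac{b_1\lambda}c.$$
Then $M(b_0)=T$, $D(b_0)<\infty$, and both terms in (7) vanish. $\square$

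### Proof of Theorem 2

**Three integrals.** For $|w|<c^{-1/2}$, let
$$d_w(\lambda)=1+cw^2-w(1+c-\lambda)=(1-w)(1-cw)+w\lambda.$$
Then
$$\int\frac{dF}{d_w}=\frac1{1-w},\qquad\int\frac{\lambda\,dF}{d_w}=c,\qquad\int\frac{\lambda^2dF}{d_w}=c(1+c-cw).\tag{16}$$
Indeed, the substitution $\lambda=1+c-2\sqrt c\cos\theta$ turns $\lambda\,dF$ into $(2c/\pi)\sin^2\theta\,d\theta$ on $(0,\pi)$. Since $\sin\theta/d_w=\sum_{k\ge1}(\sqrt c\,w)^{k-1}\sin k\theta$, orthogonality gives the middle identity. The other two follow from the second expression for $d_w$, using $\int dF=1$, $\int\lambda\,dF=c$ and continuity in $w$.

**The conditional bias.** We have
$${\rm E}_X\hat\sigma_D^2=\sigma^2\,\frac{p+n+1-{\rm tr}K}{n+1}+\frac{(p+n+1)\beta^TW\beta-n\|W\beta\|^2}{n+1}.$$
Let $x_i^T$ be the rows of $X$, and put $\mu_i=x_i^T\beta$ and $q_i=\mu_ix_i-\beta$. The moment assumption gives ${\rm E}(x_i^Te)^4\le C$ for all unit vectors $e$. Thus ${\rm tr}K=p+O_p(1)$ and $\beta^TW\beta=\|\beta\|^2+O_p(n^{-1/2})$, and ${\rm cov}(q_i)$ has bounded operator norm. Now
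$$\|W\beta\|^2=2\beta^TW\beta-\|\beta\|^2+n^{-2}\sum_i\|q_i\|^2+n^{-2}\sum_{i\ne k}q_i^Tq_k .$$
The last term has mean zero and variance at most $2n^{-2}{\rm tr}\{{\rm cov}(q_1)^2\}=O(1/n)$. Also $\|q_i\|^2=(\|x_i\|^2-2)\mu_i^2+\|\beta\|^2$, and ${\rm E}\{|\|x_i\|^2-p|\,\mu_i^2\}=O(\sqrt p)$ by the Cauchy–Schwarz inequality. Hence $\|W\beta\|^2=(1+p/n)\|\beta\|^2+O_p(n^{-1/2})$, and
$${\rm E}_X\hat\sigma_D^2-\sigma^2=O_p(n^{-1/2}).$$

**The sets $A_n$.** Choose $A_n$, with ${\rm pr}(X\in A_n)\to1$, so that the following hold uniformly on $A_n$: the limits in (F1); the limit in (F2) for $e=\beta/\|\beta\|$, when $\beta\ne0$; and $|{\rm E}_X\hat\sigma_D^2-\sigma^2|=o(\xi_n)$. This is possible because weak convergence is metrizable. Finitely many of the $A_n$ may be taken empty.

Put $L_n(h)=n^{-1}\log{\rm E}_X\exp(nh\hat\sigma_D^2/2)$. By (3), on $A_n$ the second derivative $L_n''$ is uniformly bounded in a fixed neighbourhood of zero. Chernoff's bound gives (9).

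Now let $\sigma^2$ be fixed and $\|\beta\|^2\to\tau^2>0$. For continuous $f$, on $A_n$,
$$n^{-1}\sum_i m_i^2f(\lambda_i)=\beta^TWf(W)\beta\to\frac{\tau^2}c\int\lambda f\,dF.$$
By (3), therefore,
$$n^{-1}\log{\rm E}_Xe^{nhQ_f/2}\to L_f(h)=\int\Lambda\{hf(\lambda);\tau^2\lambda/c,\sigma^2\}\,dF(\lambda).\tag{17}$$
The convergence holds together with two derivatives, locally uniformly on the set of $h$ for which $\sigma^2hf<1$ on $[\lambda_-,\lambda_+]$. It persists if $f$ on the left is replaced by a sequence converging locally uniformly to $f$. We note that
$$2L_f'(0)=\int f\,(\sigma^2+\tau^2\lambda/c)\,dF,\qquad4L_f''(0)=2\sigma^4\int f^2(1+2r\lambda/c)\,dF.\tag{18}$$

For Dicker's estimate the limiting weight is $f=1+c-\lambda$, whose range on the support of $F$ is $[-2\sqrt c,2\sqrt c]$. So $L_n\to L=L_f$ on $|h|<h_*=1/(2\sqrt c\,\sigma^2)$. Parametrize this interval by $\sigma^2h=w/(1+cw^2)$ with $|w|<c^{-1/2}$. Then $1-\sigma^2hf=d_w/(1+cw^2)$. By (16), the derivative in $w$ of $-\int\log d_w\,dF$ is $(1-cw)/(1-w)$, and we obtain
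$$2L(h)=\log(1+cw^2)+(c-1)\log(1-w)+cw+crw^2,$$
$$2L'(h)=\sigma^2\Bigl\{\frac{(1+cw)(1+cw^2)}{1-w}+\frac{2crw(1+cw^2)^2}{1-cw^2}\Bigr\}.$$
Thus $I_D(x)=\sup_{|h|<h_*}\{hx/2-L(h)\}$ and $4L''(0)=V_D$. The function $L$ is bounded, $L''>0$, and $L'$ maps $(-h_*,h_*)$ onto $\mathbb R$.

**The tails.** It suffices to show that, for any $X\in A_n$ and any sequence $x_n\ge\xi_n$,
$$\log{\rm pr}_X(\hat\sigma_D^2\ge\sigma^2+x_n)\sim-nI_D(\sigma^2+x_n),$$
and likewise for the lower tail. By passing to subsequences, we may assume that $x_n$ is bounded or tends to infinity.

Suppose that $x_n$ is bounded. Then $I_D(\sigma^2+x_n)$ is of exact order $x_n^2$. For $0\le\epsilon\le1$, let $h_\epsilon$ solve $2L'(h_\epsilon)=\sigma^2+(1+\epsilon)x_n$. It is $O(x_n)$ and stays in a compact subset of $(-h_*,h_*)$. Since $L_n'(0)-L'(0)=o(x_n)$ and $L_n''\to L''$,
$$L_n'(h_\epsilon)-L'(h_\epsilon)=o(x_n),\qquad L_n(h_\epsilon)-L(h_\epsilon)=o(x_n^2).$$
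Chernoff's bound with $\epsilon=0$ gives the upper bound.

For the lower bound, fix $\epsilon>0$ and tilt ${\rm pr}_X$ by $\exp(nh_\epsilon\hat\sigma_D^2/2)$. Under the tilted law, $\hat\sigma_D^2$ has mean $\sigma^2+(1+\epsilon)x_n+o(x_n)$ and variance $O(1/n)=o(x_n^2)$. It therefore lies between $\sigma^2+x_n$ and $\sigma^2+(1+2\epsilon)x_n$ with probability tending to one. Undoing the tilt gives
$${\rm pr}_X(\hat\sigma_D^2\ge\sigma^2+x_n)\ge\tfrac12\exp\bigl(-n\bigl[I_D\{\sigma^2+(1+\epsilon)x_n\}+\epsilon h_\epsilon x_n/2+o(x_n^2)\bigr]\bigr).$$
The square bracket is $\{1+O(\epsilon)+o(1)\}I_D(\sigma^2+x_n)$, and $\epsilon$ is arbitrary.

Suppose that $x_n\to\infty$. Since $L$ is bounded, $I_D(\sigma^2+x_n)\sim h_*x_n/2$. Chernoff's bound with a fixed $h$ close to $h_*$ gives the upper bound.

For the lower bound, write $\hat\sigma_D^2=n^{-1}\sum f_n(\lambda_i)\tilde y_i^2$ with independent $\tilde y_i\sim N(m_i,\sigma^2)$. Single out the term with the largest weight; this weight tends to $2\sqrt c$. The sum of the other terms has bounded first absolute moment, so it is bounded by a constant with probability at least $1/2$. Moreover ${\rm pr}_X(\tilde y_i^2\ge y)\ge{\rm pr}(\sigma^2\chi_1^2\ge y)$. The tail is therefore at least $\exp[-\{1+o(1)\}nx_n/(4\sqrt c\,\sigma^2)]$, as required.

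The lower tail is treated in the same way, with negative $h$ and with the smallest weight, which tends to $-2\sqrt c$. $\square$

### Proof of Theorem 3

For $r>0$, put $w=1/c-1/z$, which lies in $(0,1/c)$. Equation (11) is equivalent to $2r/c=w/\{(1-w)(1-cw)\}$. Hence $a_r=(1-w)(1+c-cw-\lambda)/d_w$, and (16) gives
$$\int a_r\,dF=1,\qquad\int\lambda a_r\,dF=0.\tag{19}$$
It follows that
$$\int a_r^2(1+2r\lambda/c)\,dF=\int a_r(1+z-z\lambda/c)\,dF=1+z.\tag{20}$$

(a) Work on the sets $A_n$ of the previous proof, and fix a small $\theta>0$. By (17)–(20) and Chernoff's bound, for small $\xi$ and then large $n$,
$${\rm pr}_X\{|Q_{a_r}-\sigma^2|\ge(1-\theta)\xi\}\le\exp\{-(1-\theta)^3n\xi^2/(2V_*)\}.\tag{21}$$
For $0<\delta\le r/2$, the same bound applied to $\|Y\|^2/n$ and to $\hat\sigma_D^2$ gives, for large $n$,
$${\rm pr}_X(|\hat r-r|>\delta)\le e^{-n\kappa(\delta)},\qquad\kappa(\delta)>0.\tag{22}$$

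Let $\dot a_t=\partial a_t/\partial t$. If $|\hat r-r|\le\delta$, then
$$|\hat\sigma_*^2-Q_{a_r}|\le Z=\int_{r-\delta}^{r+\delta}|Q_{\dot a_t}|\,dt.$$
Differentiating (19) gives $\int\dot a_t\,dF=\int\lambda\dot a_t\,dF=0$. The functions $\dot a_t$ with $|t-r|\le r/2$ form a compact set in $C[0,\lambda_++1]$, so ${\rm E}_XQ_{\dot a_t}\to0$ uniformly in $t$. By (3), there are $C,\bar h>0$, independent of $\delta$, such that
$${\rm E}_X\exp(\pm nhQ_{\dot a_t}/2)\le\exp[n\{Ch^2+o(1)\}]\qquad(0<h\le\bar h).$$
Jensen's inequality now gives ${\rm E}_X\exp\{nhZ/(4\delta)\}\le2\exp[n\{Ch^2+o(1)\}]$. Take $h=\theta\xi/(8C\delta)$, which is at most $\bar h$ for small $\xi$. Then
$${\rm pr}_X(Z\ge\theta\xi)\le2\exp\Bigl[-n\Bigl\{\frac{\theta^2\xi^2}{64C\delta^2}-o(1)\Bigr\}\Bigr].\tag{23}$$

Choose $\theta$ with $(1-\theta)^3>1-\epsilon$, and then $\delta$ with $\theta^2/(64C\delta^2)>1/(2V_*)$. For $\xi$ small enough that also $\xi^2/(2V_*)<\kappa(\delta)$, adding (21)–(23) proves (a).

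(b) Let $x=(1+\theta)\xi$, where $\theta>0$ and $(1+\theta)^2<1+\epsilon$. Put
$$\sigma'^2=\sigma^2+x,\qquad\tau'^2=\tau^2-\frac{xz}{1+z},\qquad v(\lambda)=\sigma'^2+\frac{\tau'^2\lambda}c .$$
For small $\xi$, $\tau'^2>0$. The law $P_v$ is the mixture of model (1), with variance $\sigma'^2$, over $\beta\sim N\{0,\tau'^2I/(cn)\}$ independent of $X$. Under this prior $\|\beta\|^2\to\tau'^2$ in probability. Consistency holds along every sequence with this limit, and hence uniformly over any shrinking neighbourhoods of $\tau'^2$. Since $\sigma'^2-\sigma^2>\xi$, it follows that $P_v(|\hat\sigma^2-\sigma^2|\ge\xi)\to1$.

Expansion of (4) gives $\Lambda^*(\sigma^2+s+y;s,\sigma^2)=y^2/(4\sigma^4+8\sigma^2s)+O(|y|^3)$, uniformly for bounded $s$. Here $s=\tau^2\lambda/c$ and $y=x(1+z-z\lambda/c)/(1+z)$. By (20),
$$I(v,\tau^2,\sigma^2)=\frac{x^2}{2V_*}+O(x^3)<\frac{(1+\epsilon)\xi^2}{2V_*}$$
for small $\xi$.

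Apply Lemma 1 with the constant profile $b=\tau^2$. The inequality in (b) then holds with $\pi_b$-probability tending to one. Under $\pi_b$, $\beta$ is independent of $X$ and $\|\beta\|^2\to\tau^2$ in probability. Fubini's theorem provides the required nonrandom sequence $\beta$. $\square$
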